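# The minimal order and the optimal rate of dynamical systems for generalized monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamical systems of arbitrary order $n$ with constant coefficients, and their explicit discretizations, for solving nonlinear equations in Hilbert spaces. The operator ranges over any uniformly bi-Lipschitz class that contains the identity and is defined by quadratic two-point inequalities. We determine exactly the least order at which one system converges on the whole class. For every order we also determine the best global convergence rate, up to a factor depending only on $n$, in a sense that time rescaling cannot alter. Both answers are expressed through coverings of $[0,1]$ by $n$ intervals. For monotone Lipschitz equations under an error bound with condition number $\kappa$, first-order systems fail, second-order systems need $\Theta(\kappa^2)$ steps per digit of accuracy, and third-order systems need $\Theta(\kappa)$, which no higher fixed order improves. Beyond monotonicity, each additional order enlarges the range of solvable classes and can give an unbounded gain in speed.

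## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two and $I$ is its identity. Given $U:\mathcal H\to\mathcal H$, we consider the problem
$$\text{find } x_*\in\mathcal H \text{ with } U(x_*)=0. \tag{1.1}$$
The usual hypotheses compare the increments $\Delta x=x-y$ and $\Delta U=U(x)-U(y)$ through inequalities
$$\alpha\|\Delta U\|^2+\beta\langle\Delta U,\Delta x\rangle+\gamma\|\Delta x\|^2\ge0\qquad\forall x,y\in\mathcal H. \tag{1.2}$$
Here are the main examples.

**Monotone equations:** monotonicity, strong monotonicity and cocoercivity have the form (1.2).

**Fixed-point problems:** so do nonexpansiveness and averagedness of $I-U$, which cover the common splitting operators.

**Nonmonotone equations:** so do hypomonotonicity and cohypomonotonicity.

**Regularity:** so do Lipschitz continuity and the metric regularity condition $\|\Delta U\|\ge\mu\|\Delta x\|$.

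**Assumption 1.1.** The class $\mathcal U$ consists of all operators satisfying a given family, finite or infinite, of inequalities (1.2). It contains $I$ and some operator that is not a translate of $I$. There are $\mu,L>0$ such that $\mu\|\Delta x\|\le\|\Delta U\|\le L\|\Delta x\|$ throughout $\mathcal U$.

If a class contains a nonzero multiple of $I$, the requirement $I\in\mathcal U$ is met by scaling.

### 1.1 Motivation for comparing orders

Second-order systems for cocoercive equations were analyzed by Boţ and Csetnek [6], and third-order systems for convex minimization by Attouch, Chbani and Riahi [4]. Hai and Vuong [7] introduced the case $n=3$ of
$$x^{(n)}+\beta_{n-1}x^{(n-1)}+\dots+\beta_1x'+\beta_0\,U\big(x+\lambda_1x'+\dots+\lambda_{n-1}x^{(n-1)}\big)=0. \tag{1.3}$$
For constant coefficients and strong monotonicity with respect to the solution, they proved $\|x(t)-x_*\|^2=\mathcal O(e^{-3t})$. They argued that third order is intrinsically faster than second order, and proposed metric regularity and error bounds as the next setting to study.

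However, the substitution $t\mapsto ct$ preserves the form of (1.3) and multiplies its exponent by $c$. Orders can be compared only after a unit of time has been fixed. We take this unit to be one stable explicit Euler step. With $\partial x_k=x_{k+1}-x_k$, the Euler scheme is
$$\partial^nx_k+\beta_{n-1}\partial^{n-1}x_k+\dots+\beta_1\partial x_k+\beta_0\,U\big(x_k+\lambda_1\partial x_k+\dots+\lambda_{n-1}\partial^{n-1}x_k\big)=0. \tag{1.4}$$
In this paper the coefficients are arbitrary real constants. Scheme (1.4) stores $n$ vectors and evaluates $U$ once per step. It includes the heavy-ball, Nesterov, reflected gradient and multi-step inertial methods with constant parameters.

We say that (1.4) has *rate* $\rho\in(0,1)$ if $\|x_k-x_*\|=\mathcal O((1-\rho)^k)$ for every $U\in\mathcal U$ and all initial data. Similarly, (1.3) has rate $\rho>0$ if $\|x(t)-x_*\|=\mathcal O(e^{-\rho t})$. We call (1.3) *normalized* if all solutions of (1.4) are bounded for every linear $U\in\mathcal U$. A system with rate $\rho$ and stable step $h$ rescales to a normalized one with rate $h\rho$, and this product is invariant under $t\mapsto ct$.

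Let $\rho_n$ be the supremum of the rates of schemes (1.4), and let $\tilde\rho_n$ be that of normalized systems (1.3), with $\sup\emptyset=0$. The question raised by [7] is how these numbers depend on $n$.

For linear problems, stationary methods have been studied through characteristic roots and conformal maps [3, 5, 15, 19]. In particular, Zhang and Yu [19] found the rate $1/(6\kappa^2)$, asymptotically, for the optimally tuned optimistic method on bilinear games. Restarted methods need only $\mathcal O(\kappa)$ steps per digit; see [2], or restart the method of [17]. They are not of the form (1.4).

For nonlinear operators, integral quadratic constraints are used to analyze and synthesize algorithms [9, 13, 18], and [13] also derives order bounds from information constraints. A two-level nested scheme for cohypomonotone problems appears in [1]. The paper [8] concerns a different notion of order, namely derivatives of the operator. We know of no earlier determination of the least order, or of the best rate at a prescribed order, for general classes (1.2).

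### 1.2 Our contributions

Put $T=I-U$ and $U_c=(1-c)U+cI=U+cT$ for $c\in\mathbb R$. A bounded open interval $(a,b)$ is *admissible* if every $U\in\mathcal U$ satisfies
$$\langle U_a(x)-U_a(y),\,U_b(x)-U_b(y)\rangle\ge0\qquad\forall x,y\in\mathcal H. \tag{1.5}$$
For example, $(0,1)$ is admissible exactly when all members of $\mathcal U$ are monotone.

A *chain* is a sequence of admissible intervals $J_1,\dots,J_m$ with $0\in J_1$, $1\in J_m$ and $J_j\cap J_{j+1}\ne\emptyset$. Set $L_j=|J_j|$, $L_0=L_{m+1}=0$, and
$$d_0=\operatorname{dist}(0,\partial J_1),\qquad d_j=\tfrac12|J_j\cap J_{j+1}|\ \ (0<j<m),\qquad d_m=\operatorname{dist}(1,\partial J_m).$$
The *cost* of the chain is
$$\gamma_0\gamma_1\cdots\gamma_m,\qquad\text{where }\ \gamma_j=\frac{\max\{L_j,L_{j+1}\}}{d_j}\ge2 .$$
Let $\mathcal K_n\in(0,\infty]$ be the infimum of the costs of chains with at most $n$ intervals.

**Theorem 1.2.** *Let Assumption 1.1 hold and let $n\ge1$.*

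*(i) The following are equivalent.*

- *(a) There is a system (1.3) of order $n$ whose trajectories all converge to a zero of $U$, for every $U\in\mathcal U$.*
- *(b) There is a scheme (1.4) of order $n$ with the same property.*
- *(c) The segment $[0,1]$ is covered by $n$ admissible intervals; equivalently, $\mathcal K_n<\infty$.*

*(ii) There is a constant $C_n$, depending only on $n$, such that*
$$\frac{800^{-n-1}}{\mathcal K_n}\le\rho_n\le\frac{C_n}{\mathcal K_n},\qquad \frac{800^{-n-1}}{\mathcal K_n}\le\tilde\rho_n\le\frac{C_n}{\mathcal K_n}.$$

The constants have not been optimized. The theorem and its proof yield the following.

- An explicit, globally convergent method of each feasible order whose rate is optimal up to a factor depending on $n$.
- Impossibility results that use only rotation-dilations of a plane. At every order, these linear problems therefore determine the best global nonlinear rate up to such a factor.
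- A polynomial advantage of third order over second order for monotone equations under an error bound. Under the strong monotonicity assumed in [7], the advantage is at most an absolute constant.
- A strict hierarchy through all orders for nonmonotone equations.

Section 2 contains preliminary facts. Section 3 constructs a system from a chain, and Section 4 recovers a chain from any convergent system. Section 5 gives applications. One frequency estimate is proved in the Appendix.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $n$, and $A\asymp B$ if also $B\lesssim A$. The *disc over* a real interval is the disc having that interval as a diameter.

### 2.1 Operators

Identify a plane in $\mathcal H$ with $\mathbb C$. The *test operator* with parameter $\zeta\in\mathbb C$ is multiplication by $\zeta$ on this plane and the identity on its orthogonal complement. The next lemma is the scaled relative graph description of Ryu, Hannah and Yin [14], in a coordinate suited to $U_c$.

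**Lemma 2.1.** *There is a union $D$ of open discs centered on the real axis, with $0,1\in D\ne\mathbb C$, having the following properties. Here $\sigma(c)=\operatorname{dist}(c,\mathbb C\setminus D)$.*

*(i) $\|\Delta U_c\|\ge\sigma(c)\|\Delta T\|$ for all $U\in\mathcal U$ and $c\in\mathbb R$.*

*(ii) For $\tau\notin D$, the test operator with $\zeta=\tau/(\tau-1)$ belongs to $\mathcal U$.*

*(iii) An interval is admissible if and only if the open disc over it lies in $D$.*

*Proof.* For a pair with $\Delta T\ne0$, the Cauchy–Schwarz inequality provides $\tau\in\mathbb C$ with $|\tau|=\|\Delta U\|/\|\Delta T\|$ and $\operatorname{Re}\tau=-\langle\Delta U,\Delta T\rangle/\|\Delta T\|^2$. Then
$$\langle\Delta U_a,\Delta U_b\rangle=\|\Delta T\|^2\operatorname{Re}\big[(\tau-a)(\bar\tau-b)\big]. \tag{2.1}$$
Thus (1.2) becomes $(\alpha+\beta+\gamma)|\tau|^2-(\beta+2\gamma)\operatorname{Re}\tau+\gamma\ge0$. Since $I\in\mathcal U$, we have $\alpha+\beta+\gamma\ge0$. The set where this inequality fails is therefore a union of open discs centered on $\mathbb R$. Let $D$ be the union of these sets over the defining family. Pairs with $\Delta T=0$ satisfy (1.2), (1.5) and (i) automatically.

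Now (i) follows from (2.1). For $\tau\notin D\cup\{1\}$, the test operator satisfies $U=-\tau T$ on the plane. It belongs to $\mathcal U$ because (1.2) is additive over orthogonal sums. The form of $D$ gives
$$x+iy\notin D,\quad |y'|\ge|y|\quad\Longrightarrow\quad x+iy'\notin D. \tag{2.2}$$
If $0\notin D$, the value $\zeta=0$ occurs. If $1\notin D$, arbitrarily large $|\zeta|$ occur by (2.2). If $D=\mathbb C$, every $T$ is constant. Assumption 1.1 excludes all three cases. This proves (ii), and (iii) follows from (ii) and (2.1). ∎

The function $\sigma$ is 1-Lipschitz. Subintervals of admissible intervals are admissible, and so is $B(c)=(c-\sigma(c),c+\sigma(c))$ for real $c\in D$.

**Lemma 2.2.** *Let $0\le e,e'\le b-a$. If $(a,b+e)$ and $(a-e',b)$ are admissible, then so is $(a-e'/4,\,b+e/4)$.*

*Proof.* Write the mean of $(x-a)(b+e-x)$ and $(x-a+e')(b-x)$ as $(x-a'')(b''-x)$. Averaging the two inequalities (1.5) shows that $(a'',b'')$ is admissible. At $x=b+e/4$ the mean equals $\frac e4(b-a+\frac e4-\frac{e'}2)\ge0$. The other endpoint is symmetric. ∎

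**Lemma 2.3.** *If $[0,1]\subset D$, every $U\in\mathcal U$ has exactly one zero.*

*Proof.* Let $\sigma_*=\min_{[0,1]}\sigma>0$. If $c\in[0,1]$ and $U_c$ is bijective, then $TU_c^{-1}$ is $1/\sigma_*$-Lipschitz. By the contraction principle, $U_{c'}=(I+(c'-c)TU_c^{-1})U_c$ is bijective for $|c'-c|<\sigma_*$. Starting from $U_1=I$, we reach $U_0=U$ in finitely many steps. ∎

### 2.2 Polynomials and holomorphic maps

We need a form of Laguerre's theorem on polar derivatives [11].

**Lemma 2.4.** *Suppose $\sum_{j=0}^n\binom nja_js^j$ has degree $n$ and all its zeros lie in a closed disc $E\not\ni0$. Then, for $0\le i<k\le n$, the polynomial $\sum_{r=0}^{k-i}\binom{k-i}{r}a_{i+r}s^r$ has degree $k-i$ and all its zeros lie in $E$.*

*Proof.* Differentiating and dividing by $n$ deletes $a_0$ from the coefficient list, and the zeros stay in $E$ by the Gauss–Lucas theorem. The reversed polynomial has its zeros in the disc $1/E$. The same operation applied to it deletes $a_n$. Now iterate. ∎

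For $0<\rho\le1/2$, set
$$\Omega=\{s:|1+s|>1-\rho\}\cup\{\infty\},\qquad \chi(s)=\frac{s+\rho}{s+2-\rho}.$$
The function $\chi$ maps $\Omega$ conformally onto the right half-plane and increases on $[0,\infty]$. The next argument follows the use of the Schwarz lemma for gain margins in [16].

**Lemma 2.5.** *Let $F:\Omega\to D$ be holomorphic and real on $[0,\infty]$. Then, for $s,s'\in[0,\infty]$,*
$$\frac{\sigma(F(s'))}{\sigma(F(s))}\le3\max\Big\{\frac{\chi(s')}{\chi(s)},\frac{\chi(s)}{\chi(s')}\Big\}.$$

*Proof.* Put $\sigma_0=\sigma(F(s))$, and let $x_0$ be the real part of a point of $\mathbb C\setminus D$ nearest to $F(s)$. By (2.2), $F$ omits the rays $\{x_0+iy:|y|\ge\sigma_0\}$. Hence $F=x_0+\sigma_0\sinh w$, where $w$ maps $\Omega$ holomorphically into the strip $|\operatorname{Im}w|<\pi/2$.

Since $\log\chi$ maps $\Omega$ onto this strip, the Schwarz–Pick lemma gives $|w(s')-w(s)|\le|\log\chi(s')-\log\chi(s)|$. Also $|\sinh w(s)|\le1$, so $e^{|w(s)|}\le3$. Finally,
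$$\sigma(F(s'))\le|F(s')-x_0-i\sigma_0|=\sigma_0\cosh w(s')\le\sigma_0e^{|w(s')|}.\qquad∎$$

## 3 A dynamical system of order $n$

Let $\partial$ denote either the time derivative or the forward difference, and put
$$p(s)=s^n+\beta_{n-1}s^{n-1}+\dots+\beta_1s,\qquad q(s)=\beta_0(1+\lambda_1s+\dots+\lambda_{n-1}s^{n-1}).$$
For Lipschitz $U$, the Cauchy–Lipschitz theorem gives a unique global solution of (1.3) for all initial data.

### 3.1 Parameter choices

Fix a chain $J_j=(a_j,b_j)$, $1\le j\le n$, of cost $\mathcal K$. Let $c_0=0$ and $c_n=1$, and let $c_j$ be the midpoint of $J_j\cap J_{j+1}$ for $0<j<n$. With $M=400$, define
$$\ell_j=c_j-c_{j-1},\qquad \omega_{n+1}=1,\qquad \omega_j=\frac{\omega_{j+1}}{M\gamma_j}\ \ (0\le j\le n),\qquad \rho=\omega_0=\frac{M^{-n-1}}{\mathcal K}. \tag{3.1}$$
Note that $|\ell_j|\le L_j$ and $\sum_j\ell_j=1$. We choose the coefficients of the system by
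$$g_j(s)=\frac{\omega_j}{s+\omega_j},\qquad Q(s)=\prod_{j=1}^n(s+\omega_j),\qquad q=Q\sum_{j=1}^n\ell_jg_j,\qquad p=Q-q. \tag{3.2}$$
Then $p$ is monic, $p(0)=0$ and $\beta_0=Q(0)>0$.

**Proposition 3.1 (Equivalent form).** *With the coefficients (3.2), an invertible linear change of state turns (1.3) and (1.4) into*
$$\phi=\sum_{j=1}^n\ell_jw_j,\qquad \partial w_j=\omega_j\big(T(\phi)-w_j\big),\quad 1\le j\le n. \tag{3.3}$$

*Proof.* The $\omega_j$ are distinct, so the polynomials $Qg_j$ form a basis of the polynomials of degree less than $n$. Put $w_j=\beta_0^{-1}(Qg_j)(\partial)x$. Then $\phi=\beta_0^{-1}q(\partial)x$. The equation $p(\partial)x+\beta_0U(\phi)=0$ reads $Q(\partial)x=\beta_0T(\phi)$, which is $(1+\partial/\omega_j)w_j=T(\phi)$. ∎

Thus the method combines $n$ moving averages of $T(\phi)$, in the manner of Mann's mean value iteration [10].

### 3.2 Exponential convergence

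Let $m_j$ be the midpoint of $J_j$ and set $\Phi_j(z)=L_j^2/4-|z-m_j|^2$. Put $\nu_j=\omega_j\sqrt{d_{j-1}/d_j}$. Since $d_{j-1},d_j\le L_j$, we have $\omega_j/\gamma_{j-1}\le\nu_j\le\omega_j\gamma_j$, and so $M\rho\le\nu_j\le1/M$. For $1\le i\le n$ and $\theta\in[0,1]$, define
$$F=1-\theta\ell_ig_i-\sum_{k>i}\ell_kg_k,\qquad \psi_i=\frac{\omega_i}{d_i},\qquad \psi_j(s)=\frac{\omega_j}{d_j}\Big|\frac{s}{s+\nu_j}\Big|^2\quad(j>i). \tag{3.4}$$

**Lemma 3.2.** *There is $\varepsilon_0>0$ such that, for all $i$ and $\theta$,*
$$\sum_{j=i}^n\psi_j(s)\,\Phi_j(F(s))\ge\varepsilon_0\qquad\text{whenever }\ |1+s|=1-\rho\ \text{ or }\ \operatorname{Re}s=-\rho.$$

*Proof.* This is proved in the Appendix. ∎

**Theorem 3.3.** *Let $U$ be Lipschitz continuous with $U(x_*)=0$. Suppose that $U$ satisfies (1.5) for $J_2,\dots,J_n$, and satisfies it for $J_1$ at least when $y=x_*$. Choose the coefficients by (3.1)–(3.2). Then, for all initial data,*
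$$\|x(t)-x_*\|=\mathcal O(e^{-\rho t}),\qquad \|x_k-x_*\|=\mathcal O\big((1-\rho)^k\big).$$

*Proof.* We use integral quadratic constraints and the homotopy argument of Megretski and Rantzer [12], with exponential weights as in [9]. Inequalities between consecutive iterates were used in [18]; here all time lags are combined.

Translate so that $x_*=0$. In discrete time, let $X$ be the space of sequences with
$$\|y\|_X^2=\sum_{k\ge0}(1-\rho)^{-2k}\|y_k\|^2<\infty,$$
and use the transform $\hat y(s)=\sum_ky_k(1+s)^{-k}$ on $\Gamma=\{|1+s|=1-\rho\}$. In continuous time, use $\|y\|_X^2=\int_0^\infty e^{2\rho t}\|y(t)\|^2dt$ and the Laplace transform on $\Gamma=\{\operatorname{Re}s=-\rho\}$. Transforms take values in the complexification of $\mathcal H$, and signals vanish at negative times.

Let $G_j$ send $v$ to the solution of $\partial w=\omega_j(v-w)$ with zero initial value. It is causal, bounded on $X$, and has symbol $g_j$. The operators
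$$G=\theta\ell_iG_i+\sum_{k>i}\ell_kG_k$$
have symbols $1-F$. As $i$ and $\theta$ vary, they form a polygonal path from $0$ to $\sum_j\ell_jG_j$. Consider the equation
$$\phi=e+G\,T(\phi). \tag{3.5}$$
For each locally square-integrable $e$, it has a unique such solution, which depends causally on $e$. Indeed, it reduces to a recursion or to an ODE with Lipschitz right-hand side.

*Step 1: a bound for solutions in $X$.* Suppose $\phi\in X$ solves (3.5). Put $u=U(\phi)$ and $v=T(\phi)$. Then $\hat u=\hat e-F\hat v$, so
$$\Pi_j:=\operatorname{Re}\langle\hat u+a_j\hat v,\hat u+b_j\hat v\rangle=-\Phi_j(F)\|\hat v\|^2+2\operatorname{Re}\langle\hat e,(m_j-F)\hat v\rangle+\|\hat e\|^2. \tag{3.6}$$
Inequality (1.5) with $y=0$ and Parseval's identity give $\int_\Gamma\psi_i\Pi_i\,|ds|\ge0$.

For $j>i$, apply (1.5) to the values of $\phi$ at two times differing by $h>0$. In the discrete and continuous cases, respectively, this gives
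$$\int_\Gamma|1-(1+s)^{-h}|^2\,\Pi_j\,|ds|\ge0,\qquad \int_\Gamma|1-e^{-hs}|^2\,\Pi_j\,|ds|\ge0.$$
For $2\rho<\nu<1$, expanding the squares yields the following identities on the respective contours:
$$\sum_{h\ge1}(1-\nu)^{h-1}|1-(1+s)^{-h}|^2=\frac{(1-\rho)^2-(1-\nu)^2}{\nu\,((1-\rho)^2-1+\nu)}\Big|\frac s{s+\nu}\Big|^2,$$
$$\int_0^\infty e^{-\nu h}|1-e^{-hs}|^2\,dh=\frac{2(\nu-\rho)}{\nu(\nu-2\rho)}\Big|\frac s{s+\nu}\Big|^2.$$
Both prefactors are positive. Taking $\nu=\nu_j$, we obtain $\int_\Gamma\psi_j\Pi_j\,|ds|\ge0$.

Now sum over $j\ge i$. The functions $F$ and $\psi_j$ are uniformly bounded on $\Gamma$, so (3.6) and Lemma 3.2 give
$$\varepsilon_0\|v\|_X^2\le C'\big(\|e\|_X\|v\|_X+\|e\|_X^2\big).$$
By (3.5), it follows that $\|\phi\|_X\le C\|e\|_X$, with $C$ independent of $i$ and $\theta$.

*Step 2: all solutions lie in $X$.* Call $G$ *stable* if $e\in X$ implies $\phi\in X$. Clearly $G=0$ is stable. Let $\|\cdot\|_N$ be the norm restricted to times at most $N$. If $G$ is stable, then truncating $e$ and using causality gives $\|\phi\|_N\le C\|e\|_N$ for every solution of (3.5).

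Let $G'$ be a point of the path with $C\operatorname{Lip}(T)\|G'-G\|\le1/2$. A solution for $G'$ with input $e\in X$ is a solution for $G$ with input $e+(G'-G)T(\phi)$. Hence
$$\|\phi\|_N\le C\|e\|_X+\tfrac12\|\phi\|_N\qquad\text{for all }N,$$
and $G'$ is stable. Finitely many such steps show that $\sum_j\ell_jG_j$ is stable.

*Step 3.* System (3.3) is (3.5) for this last operator, with
$$e_k=\sum_j\ell_j(1-\omega_j)^kw_j(0)\qquad\text{or}\qquad e(t)=\sum_j\ell_je^{-\omega_jt}w_j(0).$$
These inputs lie in $X$. Therefore $\phi$, $w_j$ and $\partial w_j$ lie in $X$. In discrete time this gives $w_j=\mathcal O((1-\rho)^k)$. In continuous time, $e^{\rho t}w_j$ belongs to $H^1(0,\infty;\mathcal H)$ and is therefore bounded. Since $x$ is a linear combination of the $w_j$, the theorem follows. ∎

## 4 Lower bounds for systems of order $n$

We now let the coefficients be arbitrary. The symbols $c_j,\ell_j,\omega_j,m_j,J_j$ will be redefined from them.

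### 4.1 The nodes of a convergent system

For a test operator, $e^{st}$ solves (1.3), and $(1+s)^k$ solves (1.4), whenever $p(s)+\zeta q(s)=0$. Put $Q=p+q$, which corresponds to $U=I$. For $\zeta=\tau/(\tau-1)$ we have $p+\zeta q=(1-\zeta)(p-\tau Q)$. Hence convergence on $\mathcal U$, in either time domain, forces all zeros of
$$Q\qquad\text{and}\qquad p-\tau Q\quad(\tau\notin D) \tag{4.1}$$
into the open left half-plane. We assume this throughout the section.

The coefficients of $Q$ are then positive, and we may write
$$Q(s)=\sum_{j=0}^n\binom nj\alpha_js^j,\qquad p(s)=\sum_{j=0}^n\binom nj\alpha_jc_js^j,\qquad c_0=0,\quad c_n=1.$$
We call the $c_j$ *nodes*, and call the segment joining $c_{j-1}$ to $c_j$ *link $j$*. The nodes need not be ordered. Put
$$\ell_j=c_j-c_{j-1},\qquad \omega_j=\frac{\alpha_{j-1}}{\alpha_j},\qquad P_j(\tau)=\operatorname{Re}\big[(\tau-c_{j-1})(\bar\tau-c_j)\big].$$

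**Lemma 4.1.** *For $\tau\notin D$, and whenever all subscripts of $P$ and $\omega$ lie in $\{1,\dots,n\}$,*
$$P_j(\tau)>0,\qquad 9\omega_{j+2}>\omega_j, \tag{4.2}$$
$$4\frac{\omega_{j+1}}{\omega_j}P_j(\tau)P_{j+1}(\tau)\ge(c_{j+1}-c_{j-1})^2(\operatorname{Im}\tau)^2. \tag{4.3}$$
*In particular, the closed disc over every link lies in $D$.*

*Proof.* Each polynomial in (4.1) has degree $n$, and its zeros lie in some closed disc inside the open left half-plane. Thus Lemma 2.4 applies. The blocks of degree one of $p-\tau Q$ give $P_j>0$. The Routh–Hurwitz condition for the cubic blocks of $Q$ is $9\alpha_j\alpha_{j+1}>\alpha_{j-1}\alpha_{j+2}$. This proves (4.2).

Write a quadratic block of $p-\tau Q$ as $a_0+2a_1s+a_2s^2=a_2(s+z_1)(s+z_2)$, and let $\theta_r=\arg z_r\in(-\pi/2,\pi/2)$. By the Cauchy–Schwarz inequality,
$$4\operatorname{Re}\frac{a_1}{a_2}\operatorname{Re}\frac{a_1}{a_0}=\operatorname{Re}(z_1+z_2)\operatorname{Re}\Big(\frac1{z_1}+\frac1{z_2}\Big)\ge(\cos\theta_1+\cos\theta_2)^2\ge\sin^2(\theta_1+\theta_2).$$
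Multiplying by $|a_0a_2|^2$ gives $4\operatorname{Re}(a_1\bar a_2)\operatorname{Re}(a_1\bar a_0)\ge(\operatorname{Im}(a_0\bar a_2))^2$. With $a_r=\alpha_{j-1+r}(c_{j-1+r}-\tau)$, this is (4.3). ∎

The main result of this section is the following quantitative statement.

**Theorem 4.2.** *Let $0<\rho\le1/2$. If all zeros of the polynomials (4.1) satisfy $|1+s|\le1-\rho$, then $\mathcal K_n\lesssim1/\rho$.*

We assume its hypothesis until its proof is complete. By Lemma 2.4, we have $\rho\le\omega_j\le2-\rho$, and for $0\le i<k\le n$ the function
$$F_{ik}(s)=\frac{\sum_{r=0}^{k-i}\binom{k-i}r\alpha_{i+r}c_{i+r}s^r}{\sum_{r=0}^{k-i}\binom{k-i}r\alpha_{i+r}s^r} \tag{4.4}$$
maps $\Omega$ holomorphically into $D$.

### 4.2 Neighboring links

For $0<j<n$, put $Z_j=\max\{1,\omega_{j+1}/\omega_j\}$, and call node $j$ *low* if $\omega_{j+1}<\omega_j/112$. Call two real points $x,y\in D$ *adjacent* if $|x-y|\le\max\{\sigma(x),\sigma(y)\}$. Because $\sigma$ is 1-Lipschitz, any two points between adjacent points are adjacent.

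We say that a link of positive length can be *prolonged* by a given amount at one end if the resulting open interval is admissible.

**Lemma 4.3.** *(i) At an interior node $c_j$, consider the longer of the two links, of length $l>0$. Either the two links overlap in length more than $l/2$, or the longer one can be prolonged past $c_j$ by $l/(200Z_j)$.*

*(ii) If node $j$ is low, then $c_{j-1}$ and $c_{j+1}$ are adjacent.*

*(iii) If nondegenerate, link 1 can be prolonged past $0$ by $|\ell_1|\rho/(2\omega_1)$, and link $n$ past $1$ by $|\ell_n|\omega_n/4$.*

*Proof.* Inequality (4.3) is symmetric in the two links. After translation and reflection, we may assume that $c_j=0$ and that the other endpoints are $-l$ and $l'$, with $|l'|\le l$. If $l=0$, assertion (ii) is trivial, so let $l>0$. For $x+iy\notin D$ and every $Y\ge y^2$, Lemma 4.1 and (2.2) give
$$P:=Y+x(x+l)>0,\qquad P':=Y+x(x-l')>0,\qquad 4\frac{\omega_{j+1}}{\omega_j}PP'\ge(l+l')^2Y. \tag{4.5}$$

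If $l'<-l/2$, the links overlap as claimed. The disc over $[-l,0]$ then shows that $\sigma(l')\ge l+l'$, which also proves (ii). So assume $l'\ge-l/2$.

(i) Put $e=l/(200Z_j)$, and suppose that a point $x+iy\notin D$ lies in the open disc over $(-l,e)$. Set $\xi=2e-x\ge\max\{e,|x|\}$ and $Y=(x+l)\xi\ge y^2$. Then
$$P=2e(x+l),\qquad P'=P-x(l+l')\le6l\xi.$$
Now (4.5) gives $48Z_jel\ge l^2/4$, a contradiction.

(ii) Put $g=l+l'\ge l/2$, and suppose that $x+iy\notin D$ is at distance less than $g$ from $-l$. Then $|x|\le3g$ and $|x-l'|\le2g$. With $Y=g^2$ we get $P\le4g^2$ and $P'\le7g^2$. By (4.5), $112\,\omega_{j+1}\ge\omega_j$. Hence $\sigma(-l)\ge g$ at a low node.

(iii) We have $F_{j-1,j}(s)=c_{j-1}+\ell_js/(s+\omega_j)$. Take the images of the two subsets $\{\operatorname{Re}s>-\rho/2\}$ and $\{|s+2|>2\}\cup\{\infty\}$ of $\Omega$. They are the discs over link $j$ prolonged past $c_{j-1}$ by $|\ell_j|\rho/(2\omega_j-\rho)$, and past $c_j$ by $|\ell_j|\omega_j/(4-\omega_j)$, respectively. ∎

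Let $m_j$ be the midpoint of link $j$ and put $R_j=\sigma(m_j)>|\ell_j|/2$. We associate an interval $J_j$ with each link.

- If $|\ell_j|\le R_j$, the link is *short* and $J_j=B(m_j)$.
- Otherwise the link is *long*. Then $J_j$ is the open link prolonged at each end by one quarter of the amount supplied by Lemma 4.3, if any.

By Lemma 2.2, $J_j$ is admissible. Its closure contains link $j$, and $R_j\le|J_j|\le3R_j$. Write $\gamma(J,J')=2\max\{|J|,|J'|\}/|J\cap J'|$.

**Lemma 4.4.** *We have $0\in J_1$, $1\in J_n$, and*
$$\frac{|J_1|}{\operatorname{dist}(0,\partial J_1)}\lesssim\frac{\omega_1}\rho,\qquad \gamma(J_j,J_{j+1})\lesssim Z_j,\qquad \frac{|J_n|}{\operatorname{dist}(1,\partial J_n)}\lesssim\frac1{\omega_n}.$$
*In particular, $R_{j+1}/R_j\lesssim Z_j$ and $R_j/R_{j+1}\lesssim Z_j$.*

*Proof.* The endpoints of a short link lie at distance at least $R_j/2$ from $\partial J_j$. Together with Lemma 4.3(iii), this proves the assertions about $0$ and $1$.

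For the middle estimate, assume by symmetry that $|\ell_j|\ge|\ell_{j+1}|$. Then $R_{j+1}\le R_j+|\ell_j|\le3R_j$, so it suffices to show $|J_j\cap J_{j+1}|\gtrsim R_j/Z_j$. This is clear if link $j$ is long and the two links overlap in length more than $|\ell_j|/2$.

In all other cases, $J_j$ contains $(c_j-\delta,c_j+\delta)$ with $\delta=R_j/(800Z_j)$. Then
$$\delta\le\sigma(c_j)\le2R_{j+1}\le2|J_{j+1}|.$$
Since $c_j\in\overline{J_{j+1}}$, the overlap has length at least $\delta/2$. ∎

### 4.3 Construction of the chain

If no node is low, the product of the estimates in Lemma 4.4 telescopes and proves Theorem 4.2. In general, the intervals next to low nodes must be replaced.

By (4.2), two consecutive nodes cannot both be low. The links meeting at low nodes therefore form disjoint pairs. Call the remaining links *regular*. For a regular link $i$, (4.2) gives
$$\omega_j\gtrsim\omega_i\quad(j\ge i),\qquad \omega_j\lesssim\omega_i\quad(j\le i). \tag{4.6}$$

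**Lemma 4.5.** *Fix a sufficiently small $\varepsilon>0$ depending only on $n$. If link $i$ is regular and $0\le h<i\le k\le n$, then both points $F_{i-1,k}(\varepsilon\omega_i)$ and $F_{hi}(\omega_i/\varepsilon)$ lie in $J_i$, and $\sigma\gtrsim R_i$ at both.*

*Proof.* Put $m=k-i+1$. By (4.4), the first point is the weighted mean of the nodes $c_{i-1+r}$, $0\le r\le m$, with weights
$$\pi_r=\binom mr\varepsilon^r\prod_{j=i}^{i-1+r}\frac{\omega_i}{\omega_j}.$$
Here $\pi_0=1$, $\pi_1=m\varepsilon$, and $\pi_r\lesssim\varepsilon^r$ by (4.6). For $j>i$, (4.6) also gives $Z_{j-1}\lesssim\omega_j/\omega_i$. Lemma 4.4 now yields
$$|c_{i-1+r}-c_{i-1}|\le2\sum_{j=i}^{i-1+r}R_j\lesssim R_i\prod_{j=i+1}^{i-1+r}Z_{j-1}\lesssim R_i\prod_{j=i}^{i-1+r}\frac{\omega_j}{\omega_i}.$$
Consequently
$$F_{i-1,k}(\varepsilon\omega_i)=c_{i-1}+m\varepsilon\ell_i+\mathcal O(\varepsilon^2R_i),$$
with a constant depending only on $n$.

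If the link is long, then $|\ell_i|>R_i$, so for small $\varepsilon$ this point lies inside the link at distance at least $\varepsilon R_i/2$ from its ends. If the link is short, the point lies in $J_i$ at distance at least $R_i/4$ from $\partial J_i$. Since $J_i$ is admissible, $\sigma\gtrsim R_i$ in both cases. The second point is handled by reversing the order of the nodes and replacing $s$ by $1/s$. ∎

*Proof of Theorem 4.2.* Put $\omega_0=\rho$ and $\omega_{n+1}=1$. List in increasing order the index $0$, the indices of the regular links, and the index $n+1$. We keep $J_i$ for every regular link.

Let $i<k$ be consecutive in this list. We shall join $J_i$ to $J_k$ by at most $k-i-1$ further intervals, so that the resulting cost factors have product $\lesssim\omega_k/\omega_i$. Here $J_0$ and $J_{n+1}$ stand for the points $0$ and $1$. Multiplying these bounds gives a chain with at most $n$ intervals and cost $\lesssim1/\rho$.

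If $k=i+1$, then node $i$ is not low and Lemma 4.4 suffices.

Otherwise $k-i-1=2N$ with $N\ge1$. By Lemma 4.3(ii), consecutive terms of $c_i,c_{i+2},\dots,c_{i+2N}=c_{k-1}$ are adjacent. Let $F=F_{\max\{i-1,0\},\,\min\{k,n\}}$ and
$$s_-=\begin{cases}\varepsilon\omega_i,&i>0,\\0,&i=0,\end{cases}\qquad s_+=\begin{cases}\omega_k/\varepsilon,&k\le n,\\ \infty,&k=n+1,\end{cases}\qquad x_\pm=F(s_\pm).$$
By (4.6), $s_-<s_+$ for small $\varepsilon$. Since $\rho\le\omega_j\le2$, we also have
$$\chi(s_+)/\chi(s_-)\lesssim\omega_k/\omega_i. \tag{4.7}$$

Assume $x_-\le x_+$; in the opposite case, interchange maxima and minima. Define
$$y_r=\min\big\{x_+,\ \max\{x_-,c_i,c_{i+2},\dots,c_{i+2r}\}\big\},\qquad 0\le r\le N.$$
These points are nondecreasing and have the following properties.

- The point $y_0$ lies between $x_-$ and $c_i$. Thus $y_0\in\overline{J_i}$, and $y_0=0$ if $i=0$.
- The point $y_N$ lies between $c_{k-1}$ and $x_+$. Thus $y_N\in\overline{J_k}$, and $y_N=1$ if $k=n+1$.
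- If $y_r<y_{r+1}$, both points lie between $c_{i+2r}$ and $c_{i+2r+2}$. Thus $y_r$ and $y_{r+1}$ are always adjacent.

Insert the $N+1\le2N$ intervals $B(y_0),\dots,B(y_N)$. Adjacency gives
$$\gamma\big(B(y_r),B(y_{r+1})\big)\le4\max\Big\{\frac{\sigma(y_r)}{\sigma(y_{r+1})},\frac{\sigma(y_{r+1})}{\sigma(y_r)}\Big\}.$$
If $i>0$, then $\sigma(y_0)\le4R_i$ and $|J_i\cap B(y_0)|\ge\sigma(y_0)/4$. By Lemma 4.5,
$$\gamma(J_i,B(y_0))\lesssim R_i/\sigma(y_0)\lesssim\sigma(x_-)/\sigma(y_0).$$
If $i=0$, the initial cost factor equals $2$. The same statements hold at the other end.

By the intermediate value theorem there are $s_-\le s_0\le\dots\le s_N\le s_+$ with $F(s_r)=y_r$. Lemma 2.5 bounds each ratio of values of $\sigma$ above by three times the corresponding increasing ratio of values of $\chi$. Their product telescopes, and (4.7) completes the proof. ∎

*Proof of Theorem 1.2.* A cover of $[0,1]$ by $n$ open intervals contains a chain with at most $n$ members. Repeating an interval doubles the cost, so a chain can be padded to length $n$ at a loss of at most $2^n$. Lemma 2.3 and Theorem 3.3 now show that (c) implies (a) and (b). They also give both lower bounds in (ii), since the constructed system is normalized.

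Conversely, under (a) or (b), Lemma 4.1 places the closed disc over each link in the open set $D$. Slightly enlarging the $n$ links gives admissible intervals covering $[0,1]$.

If (1.4) has rate $\rho$, the zeros of (4.1) satisfy $|1+s|\le1-\rho$. Theorem 4.2, applied with $\min\{\rho,1/2\}$, gives $\rho\lesssim1/\mathcal K_n$.

If a normalized system has rate $\rho$, those zeros satisfy $|1+s|\le1$ and $\operatorname{Re}s\le-\rho$. Thus $\rho\le2$ and
$$|1+s/2|^2\le1+\tfrac12\operatorname{Re}s\le(1-\rho/4)^2.$$
Applying Theorem 4.2 to $2^{-n}p(2s)$ and $2^{-n}q(2s)$ gives $\rho\lesssim1/\mathcal K_n$ again. ∎

## 5 Applications

### 5.1 Monotone equations under an error bound

**Theorem 5.1.** *Let $\kappa=1/\mu\ge2$, and let $\mathcal U$ consist of the monotone operators with $\mu\|\Delta x\|\le\|\Delta U\|\le\|\Delta x\|$. No first-order system converges on $\mathcal U$, and*
$$\rho_2\asymp\tilde\rho_2\asymp\kappa^{-2},\qquad \rho_n\asymp\tilde\rho_n\asymp\kappa^{-1}\quad(n\ge3).$$
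*The third-order rate holds for every monotone 1-Lipschitz operator with a zero $x_*$ such that $\|U(x)\|\ge\mu\|x-x_*\|$ for all $x$.*

*Proof.* The three hypotheses make $D$ the union of the disc over $(-\frac\mu{1-\mu},\frac\mu{1+\mu})$, the disc over $(0,1)$, and the half-plane $\operatorname{Re}\tau>1/2$.

*Orders $n\ge3$.* The chain
$$(-\mu/2,\mu/2),\qquad(0,1),\qquad(1/2,3/2) \tag{5.1}$$
has cost $2\cdot4\kappa\cdot4\cdot2=64\kappa$. Only its first interval uses the lower bound on $\|\Delta U\|$. Theorem 3.3 therefore also proves the last assertion.

Conversely, any chain with at most $n$ members has some $L_j\ge1/n$. Moreover $L_j\le\gamma_0\cdots\gamma_{j-1}d_0$ and $d_0\le\sigma(0)\le2\mu$. Hence $\mathcal K_n\ge\kappa/(2n)$.

*Order one.* The points $(\mu^2+i\mu)/(1+\mu^2)$ and $(1+i)/2$ are not in $D$. By (2.1), every admissible interval $(a,b)$ therefore satisfies
$$-ab\le\frac{\mu^2}{1+\mu^2}(1-a-b),\qquad b-1\le a(2b-1). \tag{5.2}$$
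The second inequality shows that $b>1$ implies $a>0$. So $\mathcal K_1=\infty$.

*Order two.* In a chain $(a_1,b_1),(a_2,b_2)$ we have $-1\le a_1<0<a_2<b_1\le1$, where the first bound holds because $-1\notin D$. By (5.2), $|a_1|b_1\le2\mu^2$. Furthermore,
$$\gamma_0\ge\frac{b_1}{|a_1|},\qquad\gamma_1\ge\frac1{b_1},\qquad\gamma_2\ge\frac1{2b_1}.$$
The middle bound uses $\max\{L_1,L_2\}\ge1/2$ and $d_1\le b_1/2$. The last is trivial for $b_1>1/2$; otherwise (5.2) gives $\gamma_2\ge(b_2-\frac12)/(b_2-1)\ge1/(2a_2)$. Hence $\mathcal K_2\ge\kappa^2/4$.

On the other hand, the hypotheses give $\langle\Delta U-\frac{\mu^2}3\Delta x,\ \Delta U+3\Delta x\rangle\ge0$. Thus $(-\mu^2/3,3/4),(1/2,3/2)$ is a chain, and its cost is at most $48\kappa^2$. Now apply Theorem 1.2. ∎

The third-order method given by (5.1) is
$$\phi=\tfrac\mu4w_1+\tfrac{3-\mu}4w_2+\tfrac14w_3,\qquad w_j\leftarrow w_j+\omega_j\big(\phi-U(\phi)-w_j\big),$$
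where $\omega_2$, $\omega_3$ and $\omega_1/\mu$ are the absolute constants determined by (3.1). It needs neither restarts nor inner loops.

**Remark 5.2.** For $\mu$-strongly monotone 1-Lipschitz operators, the chain $(-\mu,1),(1/2,3/2)$ has cost $\mathcal O(\kappa)$. The bound $\mathcal K_n\ge\kappa/(2n)$ still holds, because $-2\mu\notin D$. Hence $\rho_2\asymp\rho_3\asymp1/\kappa$. By Theorem 3.3, strong monotonicity with respect to $x_*$ suffices for this second-order rate. In the setting of the $e^{-3t}$ theorem of [7], third order therefore gains at most an absolute constant factor.

### 5.2 Nonmonotone equations

**Theorem 5.3.** *For every $n\ge2$ and $0<\varepsilon\le1/(2n)$, there is a class satisfying Assumption 1.1 on which no system of order less than $n$ converges, while*
$$\rho_n\asymp\varepsilon^{n+1},\qquad\rho_{n+1}\asymp1.$$

*Proof.* Put $\delta=(1+\varepsilon)/(2n)$ and impose $\|\Delta U_c\|\ge\delta\|\Delta T\|$ for all $c\in[0,1]$. Then $D$ is the open $\delta$-neighborhood of $[0,1]$. The admissible intervals are those of length at most $2\delta$ contained in $(-\delta,1+\delta)$.

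Since $2\delta(n-1)\le1-1/(2n)$, at least $n$ intervals are needed, and in a chain of $n$ intervals every $L_j\ge1/(2n)$. Counting lengths gives
$$d_0+d_n+2\sum_{0<j<n}d_j\le\varepsilon.$$
Thus $\mathcal K_n\gtrsim\varepsilon^{-n-1}$. Intervals of length $2\delta$ with all $d_j=\varepsilon/(2n)$ attain this bound up to a constant. Finally, $n+1$ intervals of length $1/n$ with all $d_j=1/(2n(n+1))$ form a chain of cost $\lesssim1$. ∎

**Example 5.4.** Keep the bounds $\mu\|\Delta x\|\le\|\Delta U\|\le\|\Delta x\|$, and weaken monotonicity to
$$\langle\Delta U,\Delta x\rangle\ge-\cos\vartheta\,\|\Delta U\|\|\Delta x\|,\qquad0<\vartheta<\pi/2.$$
This is a family of inequalities (1.2), since $2AB=\inf_{h>0}(hA^2+B^2/h)$ for $A,B\ge0$. A convergent system of order $n\ge2$ exists if and only if
$$\kappa\cos^2\vartheta<\Big(\frac{1+\sin\vartheta}{1-\sin\vartheta}\Big)^{n-2}.$$

To see this, use the coordinate $z=\tau/(1-\tau)$. Theorem 1.2(i) then asks for a partition $0=z_0<\dots<z_n=\infty$ whose closed discs, the last being a half-plane, avoid $\{\mu\le|z|\le1,\ |\arg z|\ge\vartheta\}$. For the two end discs, this means $z_1<\mu/\cos\vartheta$ and $z_{n-1}>\cos\vartheta$.

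The disc over $[a,b]$ avoids the set exactly when $r+ab/r>(a+b)\cos\vartheta$ for all $r\in[\mu,1]$. This holds if $b/a<(1+\sin\vartheta)/(1-\sin\vartheta)$. Taking $r=\sqrt{ab}$ shows that the latter condition is also necessary when $[a,b]\subset[\mu/\cos\vartheta,\cos\vartheta]$. The $n-2$ middle links must cover that segment whenever it is nonempty, which gives the criterion.

## 6 Conclusion

For the classes in Assumption 1.1, the least order of a convergent system equals the number of admissible intervals needed to cover $[0,1]$. Their overlaps determine the best rate at each order. Third order is necessary and sufficient for the rate $1/\kappa$ on monotone equations under an error bound, and no fixed order serves all nonmonotone classes.

The lower bounds concern constant scalar coefficients and one operator evaluation per step. They do not apply to restarts or to general time-dependent coefficients. Being a gradient is not a two-point condition, so acceleration for convex minimization lies outside the theorem. The sharp dependence of the constants on $n$ and the case of nonunique solutions are not settled here.

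## 7 Appendix

### 7.1 Proof of Lemma 3.2

We have $L_j,L_{j+1}\le\gamma_jd_j$ for $0\le j\le n$, and $d_{j-1},d_j\le L_j$ for $1\le j\le n$. Applying these inequalities alternately gives
$$\frac{\omega_j}{\omega_k}L_r\le M^{j-k}d_{r'}\qquad(0\le j<k\le n+1,\ \ j\le r\le k,\ \ j\le r'<k). \tag{7.1}$$

Put $S=|s|^2$ and $\delta=-\operatorname{Re}s$. On both contours, $0\le\delta\le\rho+S/2$. Hence
$$\tfrac12(S+\omega^2)\le|s+\omega|^2\le S+\omega^2\qquad(4\rho\le\omega\le\tfrac12). \tag{7.2}$$
From now on, $j$ and $k$ range over $\{i,\dots,n\}$. Put $N_j=S+\omega_j^2$ and
$$h_j=\frac{d_{j-1}\omega_j^2+d_jS}{N_j}\ \ (j>i),\qquad h_i=\theta\,\frac{d_{i-1}\omega_i^2+d_iS}{N_i}+(1-\theta)d_i,\qquad A_j=\psi_jL_jh_j.$$
Then $h_j\ge\min\{d_{j-1},d_j\}$ and $h_j\ge d_jS/N_j$. By (7.2) and the definition of $\nu_j$,
$$A_j\ge\frac{L_j\omega_jS}{N_j},\qquad \psi_j\le\frac{2\omega_j}{d_j},\qquad\text{and, for } j>i,\quad\psi_j\le\frac{2S}{d_{j-1}\omega_j}. \tag{7.3}$$

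Let $\ell_i'=\theta\ell_i$, and let $\ell_k'=\ell_k$ for $k>i$. For each $j$, write $F=z_j+E_j$, where
$$z_j=c_j-\ell_j'g_j,\qquad E_j=\sum_{k\ne j}\ell_k'e_k,\qquad e_k=\begin{cases}1-g_k,&k>j,\\-g_k,&k<j.\end{cases}$$

*The main term.* We have $\Phi_j(c_{j-1})\ge L_jd_{j-1}/2$ and $\Phi_j(c_j)\ge L_jd_j/2$. Direct expansion gives
$$|s+\omega_j|^2\,\Phi_j(c_j-\ell_jg_j)=\Phi_j(c_{j-1})\omega_j^2+\Phi_j(c_j)S-B_j\omega_j\delta,$$
where $B_j=L_j^2/2-2(c_{j-1}-m_j)(c_j-m_j)\le L_j^2$. Applying (7.1) to the pairs $(0,j)$ and $(j,n+1)$ gives
$$L_j\omega_j\delta\le(d_{j-1}\omega_j^2+d_jS)/M.$$
Thus $\Phi_j(z_j)\ge L_jh_j/4$; for $j=i$ we also use the concavity of $\Phi_i$. In particular, $|z_j-m_j|\le L_j/2$. It follows that
$$\Phi_j(F)\ge\tfrac14L_jh_j-L_j|\operatorname{Re}E_j|-2|\operatorname{Im}z_j|\,|E_j|-|E_j|^2. \tag{7.4}$$

*The error terms.* Fix $j$. For $k\ne j$, put $\epsilon_k=M^{-|k-j|}$. Put $\eta_k=S/N_k$ if $k>j$, and $\eta_k=\omega_k^2/N_k$ if $k<j$. By (7.2),
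$$|e_k|^2\le2\eta_k,\qquad |\operatorname{Re}e_k|\le\begin{cases}2\eta_k+2\rho/\omega_k,&k>j,\\2\eta_k+2\omega_k,&k<j.\end{cases}$$
Applying (7.1) to $(0,k)$ in the first case, and to $(k,n+1)$ in the second, gives
$$L_k|\operatorname{Re}e_k|\le2L_k\eta_k+2\epsilon_kh_j. \tag{7.5}$$

Next, apply (7.1) between the indices $j$ and $k$. Together with (7.3), using the first bound on $\psi_j$ for $k>j$ and the second for $k<j$, this gives
$$\psi_j\max\{L_j,L_k\}\,L_k\eta_k\le2\epsilon_k\frac{L_k\omega_kS}{N_k}\le2\epsilon_kA_k. \tag{7.6}$$

Finally, $|\operatorname{Im}z_j|\le2L_j\omega_j\sqrt S/N_j$. For $k>j$, use $\sqrt{\eta_k}\le\sqrt S/\omega_k$ and $h_j\ge d_jS/N_j$. For $k<j$, use $\sqrt{\eta_k}\le\omega_k/\sqrt S$ and $h_j\ge d_{j-1}\omega_j^2/N_j$. In both cases (7.1) yields
$$|\operatorname{Im}z_j|\,L_k\sqrt{\eta_k}\le2\epsilon_kL_jh_j. \tag{7.7}$$

Multiply (7.4) by $\psi_j$ and use (7.5)–(7.7), with the Cauchy–Schwarz inequality for $|E_j|^2$. We obtain
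$$\psi_j\Phi_j(F)\ge\frac{A_j}4-\sum_{k\ne j}\epsilon_k(4A_k+8A_j)-4\Big(\sum_{k\ne j}\sqrt{\epsilon_k}\Big)\sum_{k\ne j}\sqrt{\epsilon_k}\,A_k.$$
Summing over $j$, with $M=400$, gives
$$\sum_j\psi_j\Phi_j(F)\ge\Big(\frac14-\frac{24}{M-1}-\frac{16}{(\sqrt M-1)^2}\Big)\sum_jA_j\ge\frac{A_i}8\ge\frac{\omega_iL_i\min\{d_{i-1},d_i\}}{8d_i}.$$
The minimum of the last expression over $i$ is the required $\varepsilon_0$. ∎
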